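# Polylogarithmically many Markov states per neuron reproduce the spike rasters of white-noise integrate-and-fire networks with bounded inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Chang et al. proposed to reduce a spiking network by replacing each neuron with a finite Markov chain and counting the neurons in each state. We determine how many states this requires when information loss is measured by the total variation distance between complete spike rasters. We consider leaky integrate-and-fire (LIF) neurons with a hard threshold, additive white noise, and inputs in a fixed bounded range. With $L=\log(1/\epsilon)$, we construct a Markov neuron with $O(L^2\log^3L)$ states whose spike time is within $\epsilon$ of the LIF spike time in total variation, for every time course of the input. Its rates are nonnegative and affine in the instantaneous input. The exponent 2 is optimal, whereas equal voltage bins need a power of $1/\epsilon$.

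For a network of $N$ such neurons with refractory periods, $\log^{2+o(1)}(NT/\epsilon)$ states per neuron reproduce the raster on $[0,T]$. The error is at most $\epsilon$ plus the probability that an input leaves the prescribed range. For homogeneous all-to-all networks with weights of order $1/N$ and exponential refractory periods, this gives a closed finite-size equation for polylogarithmically many counts.

## Highlights

- For white-noise LIF neurons with bounded inputs, the least information loss of an $M$-state Markov neuron is $\exp(-M^{1/2+o(1)})$.
- While inputs remain bounded, losses accumulate at most linearly in network size and time, whatever the connectivity or degree of synchrony.
- An exact transformation of diffusion into jumps permits high-order discretization with nonnegative rates.

## 1 Introduction

A reduction of a finite spiking network should retain more than firing rates. Partial synchrony and switching between attractors depend on the joint timing of many spikes. Ideally, no statistical test applied to the spikes would distinguish the reduced model from the network. There are two obstacles to such a reduction.

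First, recurrent interactions may amplify small errors in spike times, so trajectory estimates typically deteriorate exponentially in time. Second, a model that generates spikes needs nonnegative transition rates, and this limits its accuracy. If a chain on a lattice of spacing $\delta$ produces variance at unit rate, its jumps produce a fourth moment at rate at least $\delta^2$. The corresponding rate for a diffusion is zero (cf. [10]).

Several approaches address parts of this problem. Fokker–Planck and mean-field theories describe large populations [2,3], and special neuron models admit exact macroscopic equations [4]. Finite-size corrections have been developed for refractory densities [5] and for Fokker–Planck equations [6]. Chang et al. [1] instead divide the voltage range into bins and count the neurons in each bin. Their discrete-state ODEs (dsODEs) agree well with simulations. They leave convergence and its speed open, and they close the counts by assuming that conductances decorrelate quickly.

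In this study, we formulate the minimization of information loss as a precise problem. For white-noise LIF neurons with bounded inputs, we determine the required number of states up to a factor $(\log\log(1/\epsilon))^3$. The main idea is that a state need not represent a voltage. We transform the voltage diffusion into a process with jumps in both directions. The positive jump rates then absorb the negative weights of a high-order discretization.

Compared with trajectory estimates, a bound in total variation also removes the first obstacle. With high probability the two networks can be coupled to emit exactly the same spikes, so there is no error to amplify.

Section 2 defines the models and states the results. Section 3 constructs the Markov neuron, and Section 4 treats networks. Section 5 compares the construction with earlier methods, and Section 6 discusses its scope. Supporting proofs are in the Appendix.

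## 2 A Markovian approximation with small information loss

### 2.1 Leaky integrate-and-fire networks

Between spikes, the voltage of neuron $i$ satisfies

$$
dV_i=\big[g^{\rm leak}(V^{\rm rest}-V_i)+I_i+g_i^E(V^E-V_i)+g_i^I(V^I-V_i)\big]dt-\sigma\,dB_i .
$$

Here $g^{\rm leak},\sigma>0$, and the $B_i$ are independent Brownian motions. At $V^{th}$ the neuron spikes, becomes refractory, and is then reset. This is the network of [1], with its external Poisson drive replaced by a current plus white noise.

The distance $X_i=(V^{th}-V_i)/\sigma$ obeys

$$
dX=(\beta(t)-\gamma(t)X)\,dt+dB, \tag{1}
$$

and a spike occurs when $X=0$. The *input* $u=(\beta,\gamma)$ is affine in $(I,g^E,g^I)$, with $\gamma=g^{\rm leak}+g^E+g^I$. Fix $K\ge2$ and put

$$
U=[-K,K]\times[1/K,K].
$$

We consider networks with the following properties.

- Initial and reset values of the $X_i$ lie in $[1/K,K]$.
- Refractory periods all equal $\tau^{\rm ref}>0$, or are independent exponential variables with this mean.
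- Each $u_i(t)$ is a locally bounded measurable function of $t$, the spikes before $t$, and a random *environment*. The environment is independent of the $B_i$ and of the refractory periods.

The environment may contain connectivity, transmission failures and external spike trains. Delays, spike-triggered adaptation and spike-timing-dependent plasticity are allowed.

### 2.2 Markov neurons

An *$M$-state Markov neuron* has transition rates $A_{mm'}(u)\ge0$ between $M$ states, and spike rates $A_{m\mathcal R}(u)\ge0$ into the refractory state $\mathcal R$. All rates are affine in $u\in U$. It also has an initial distribution $\pi_x$ for each $x\in[1/K,K]$.

Given $x$ and a deterministic measurable input $u:[0,\infty)\to U$, let $\tau$ be the first spike time of (1) started at $x$. Let $\hat\tau$ be the first spike time of the chain started from $\pi_x$. We define

$$
\operatorname{loss}=\sup_{x,\,u(\cdot)}d_{\rm TV}(\tau,\hat\tau),
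$$

where $d_{\rm TV}$ is the largest difference between the probabilities of an event. Unless stated otherwise, constants $c,C>0$ depend only on $K$.

**Theorem 1.** *Let $0<\epsilon<1/20$ and $L=\log(1/\epsilon)$. There is a Markov neuron with loss at most $\epsilon$ and*

$$
M\le CL^2(\log L)^3 .
$$

Proposition 4 below shows that $M\ge cL^2$ is necessary.

The *Markov network* replaces every LIF neuron by this chain. It uses the same refractory periods and input rules, with inputs clipped to $U$. The *raster* is the list of all spike times with their neuron labels.

**Theorem 2.** *Suppose the Markov neuron has loss at most $\epsilon$. For any network of $N$ neurons as in Sect. 2.1, the LIF and Markov rasters on $[0,T]$ satisfy*

$$
d_{\rm TV}\le \epsilon N(1+T/\tau^{\rm ref})+P_{\rm out},
$$

*where $P_{\rm out}$ is the probability that some input of the LIF network leaves $U$ by time $T$.*

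For example, take fixed refractory periods and exponential synapses with weights $S^R_{ij}$ and time constants $\tau^R$, $R\in\{E,I\}$. Conductances that start at zero satisfy

$$
g_i^R\le \frac{\sum_jS_{ij}^R}{\tau^R(1-e^{-\tau^{\rm ref}/\tau^R})}.
$$

Bounded currents and bounded total incoming weights therefore give $P_{\rm out}=0$, with $K$ independent of $N$ and $T$. The bounds need not be small.

### 2.3 A coarse-grained Markov model

Consider two homogeneous populations $Q\in\{E,I\}$ with $N$ neurons in total. Assume bounded deterministic currents $I^Q(t)$, zero initial conductances, and exponential refractory periods. Each type-$R$ spike reaches each type-$Q$ neuron, the sender included, independently with probability $p^{QR}$. It adds $s^{QR}/(N\tau^R)$ to a conductance that decays with time constant $\tau^R$.

Let $n_m^Q$ count the type-$Q$ neurons in state $m$, including $m=\mathcal R$. Set $A_{\mathcal Rm}=\pi_{\rm reset}(m)/\tau^{\rm ref}$. The *count model* is

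$$
\begin{aligned}
dn_m^Q&=\sum_{m'\ne m}\big(dP^Q_{m'm}-dP^Q_{mm'}\big),\\
\tau^R\,dg^{QR}&=-g^{QR}dt+\frac{p^{QR}s^{QR}}N\sum_m dP^R_{m\mathcal R}.
\end{aligned} \tag{2}
$$

Here $P^Q_{mm'}$ is a counting process with intensity $n_m^QA_{mm'}(u^Q)$, and $u^Q$ is the clipped input determined by $(I^Q,g^{QE},g^{QI})$. The initial states are drawn independently from $\pi_{X_i(0)}$.

**Theorem 3.** *Let $N\ge2$, $T\ge1$, $0<\epsilon<1/20$, and $L=\log(NT/\epsilon)$. There is a count model with $M\le CL^2\log^3L$ whose two population spike trains on $[0,T]$ are jointly within total variation distance*

$$
\begin{cases}
\epsilon+CTe^{-N},&\text{if all }p^{QR}=1,\\[2pt]
\epsilon+CT\log(NT)/\sqrt N,&\text{in general,}
\end{cases}
$$

*of those of this homogeneous LIF network. Here $C$ depends on the model parameters, but not on $N,T,\epsilon$.*

No decorrelation assumption is used.

## 3 Deriving the Markov neuron from the LIF neuron

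Set $\rho=1/40$. Let $\theta\in(0,\rho/2]$ be a small absolute constant, fixed in Lemma 4. For an integer $a$, put

$$
b=a+\lfloor\theta a\rfloor,\qquad \Lambda=2b/\theta,\qquad \delta=\frac1{\Lambda\log\Lambda}.
$$

Throughout this section, $a$ is sufficiently large.

### 3.1 Regularity of the spike time

In the coordinate $z=\log x$, the generator of (1) acts by

$$
\mathcal L_ue^{sz}=\tfrac12s(s-1)e^{(s-2)z}+\beta se^{(s-1)z}-\gamma se^{sz}. \tag{3}
$$

Fix an input with values in $U$, a number $0<\eta\le1$, and a function $\phi:[0,\infty)\to[0,1]$ with Lipschitz constant $1/\eta$. Put

$$
v(t,z)=\mathbf E[\phi(\tau)\mid X_t=e^z],
$$

where $\tau$ is the first spike after $t$. Let $\mathsf e$ denote an independent exponential variable of mean one.

**Lemma 1.** *The following hold uniformly in the input.*

(a) *From $x>0$, the mean time to the next spike is at most $Cx$.*

(b) *From $x\ge1/K$, we have $d_{\rm TV}(\tau,\tau+\eta\mathsf e)\le C\eta^{1/5}$.*

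(c) *The function $v(t,\cdot)$ is holomorphic near $|\operatorname{Im}z|\le4\rho$. On this strip it satisfies $\partial_tv+\mathcal L_{u(t)}v=0$ in integrated form, and*

$$
|v(t,z)-\phi(t)|\le C\min(1,e^{\operatorname{Re}z}/\eta).
$$

The proof is in Appendix A1.

### 3.2 From diffusion to jumps

Define

$$
W(s)=(ab)^{s/2}\,\frac{\Gamma(a-s/2)\,\Gamma(b+1)}{\Gamma(a)\,\Gamma(b+1+s/2)},
\qquad\text{so that}\qquad
\frac{W(s)}{W(s-2)}=\frac{4ab}{(2a-s)(2b+s)}. \tag{4}
$$

Let $\chi(y)=e^{-2ay}$ for $y\ge0$ and $\chi(y)=e^{2by}$ for $y\le0$. Put $\nu(y)=c_\pm\chi(y)$ for $\pm y>0$, where

$$
c_+=\frac{4a^2b(2a-1)}{a+b},\qquad c_-=\frac{4ab^2(2b+1)}{a+b}.
$$

Partial fractions give

$$
s(s-1)\frac{W(s)}{W(s-2)}=\int(e^{sy}-1)\nu(y)\,dy. \tag{5}
$$

Next take independent variables $Y_1\sim{\rm Beta}(a,\frac12)$ and $Y_2\sim{\rm Beta}(b+\frac12,\frac12)$, and put $\Xi=\frac12\log(Y_2/Y_1)$. The beta integral gives

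$$
\frac{W(s)}{W(s-1)}=m_0\,\mathbf Ee^{s\Xi},\qquad m_0=\frac1{W(-1)}\le2. \tag{6}
$$

Since ${\rm Beta}(\alpha,\frac12)$ stochastically dominates ${\rm Beta}(\alpha,1)$,

$$
\mathbf P(\Xi>y)\le e^{-2ay},\qquad \mathbf P(\Xi<-y)\le e^{-2by}\qquad(y\in\mathbb R). \tag{7}
$$

We replace $\mathcal L_u$ by

$$
\mathcal G_ug(z)=\tfrac12e^{-2z}\!\int[g(z+y)-g(z)]\nu(y)\,dy+\beta m_0e^{-z}\,\mathbf Eg'(z+\Xi)-\gamma g'(z). \tag{8}
$$

**Lemma 2.** *There is a function $f(t,z)$, holomorphic near $|\operatorname{Im}z|\le\rho$ and real for real $z$, such that*

$$
\partial_tf+\mathcal G_{u(t)}f=0,\qquad |f(t,z)-\phi(t)|\le C\eta^{-1/2}e^{\operatorname{Re}z/2}. \tag{9}
$$

*If $\phi$ vanishes on $[T_0,\infty)$, then $f(T_0,\cdot)=0$.*

*Proof.* On the imaginary axis,

$$
|W(i\omega)|^{-1}=\prod_{j=a}^b\Big|1+\frac{i\omega}{2j}\Big|\le e^{\theta|\omega|}. \tag{10}
$$

By (4), $|1/W(\pm4+i\omega)|\le C(1+|\omega|)^4e^{\theta|\omega|}$. Between these two lines, $1/W$ is holomorphic, and it has polynomial growth for fixed $a$ by Stirling's formula. As $\theta\le\rho/2$, Fourier inversion and a contour shift give a real kernel $\kappa$ with

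$$
|\kappa(y)|\le Ce^{-4|y|},\qquad \int\kappa(y)e^{sy}dy=\frac1{W(s)\cos\rho s}\quad(|\operatorname{Re}s|<4).
$$

In particular, $|1/W(\frac12+i\omega)|\le Ce^{\rho|\omega|}$. The operator

$$
\mathcal Tg(z)=\tfrac12\int\kappa(y)\,[g(z+y+i\rho)+g(z+y-i\rho)]\,dy
$$

maps $e^{sz}$ to $e^{sz}/W(s)$. By (3), (5) and (6), $\mathcal T\mathcal L_ue^{sz}=\mathcal G_u\mathcal Te^{sz}$ for $\operatorname{Re}s\in\{0,\frac12\}$.

Write $s=\frac12+i\omega$. Lemma 1(c) and a contour shift give

$$
v(t,z)=\phi(t)+\int h_t(\omega)e^{sz}d\omega,\qquad |h_t(\omega)|\le C\eta^{-1/2}e^{-4\rho|\omega|}.
$$

Thus $f=\mathcal Tv$ satisfies

$$
f(t,z)=\phi(t)+\int\frac{h_t(\omega)}{W(s)}e^{sz}d\omega,\qquad \Big|\frac{h_t(\omega)}{W(s)}\Big|\le C\eta^{-1/2}e^{-3\rho|\omega|}. \tag{11}
$$

This proves the bound in (9). Fubini's theorem gives $\mathcal T\mathcal L_uv=\mathcal G_uf$. Applying $\mathcal T$ to the integrated equation for $v$ proves the equation for $f$. Finally, $v(T_0,\cdot)=0$ implies $f(T_0,\cdot)=0$. ∎

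### 3.3 From jumps to a lattice

Define an even window and an interpolation kernel by

$$
\vartheta(\zeta)=\frac{\int e^{i\zeta t-\cosh t}dt}{\int e^{-\cosh t}dt},\qquad
S(y)=\frac{\sin(\pi y/\delta)}{\pi y/\delta}\,\vartheta(\Lambda y).
$$

Moving the contour to $\operatorname{Im}t=\pm1$ gives, for real $y,r$,

$$
|\vartheta(y+ir)|\le Ce^{-|y|}\int e^{|rt|-\cos(1)\cosh t}dt\le Ce^{-|y|}\big(C(1+|r|)\big)^{|r|}. \tag{12}
$$

The constants in (12) are absolute. Cauchy's estimate gives $|\vartheta'(y)|\le Ce^{-|y|}$, and hence $|S'(y)|\le C\delta^{-1}e^{-\Lambda|y|}$.

For $j\ne0$, we assign to the jump $z\to z+j\delta$ the coefficient

$$
r_j(z,u)=\tfrac12e^{-2z}\!\int S(y-j\delta)\nu(y)\,dy+\beta m_0e^{-z}\,\mathbf ES'(\Xi-j\delta)-\gamma S'(-j\delta). \tag{13}
$$

It is affine in $u$. Write

$$
\mathcal Q_ug(z)=\sum_{j\ne0}r_j(z,u)\,[g(z+j\delta)-g(z)].
$$

**Lemma 3 (accuracy).** *Let $z$ be real, $0\le k\le a$, and $g$ holomorphic near $|\operatorname{Im}\zeta|\le\rho$. Suppose $|g(z+\zeta)-g(z)|\le D(1+e^{k\operatorname{Re}\zeta})$ on this strip. Then, for $u\in U$,*

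$$
|(\mathcal Q_u-\mathcal G_u)g(z)|\le De^{-a}(1+e^{-2z}).
$$

*Proof.* Put $F(\zeta)=g(z+\zeta)-g(z)$ and $\Delta(y)=F(y)-\sum_jF(j\delta)S(y-j\delta)$. For $|\operatorname{Im}y|\le\delta$, the residue theorem gives

$$
\Delta(y)=\frac{\sin(\pi y/\delta)}{2\pi i}\oint\frac{F(\zeta)\,\vartheta(\Lambda(y-\zeta))}{(\zeta-y)\sin(\pi\zeta/\delta)}\,d\zeta .
$$

The contour consists of the lines $\operatorname{Im}\zeta=\pm\rho$. Vertical sides through half-integer multiples of $\delta$ contribute nothing in the limit, because $\Lambda\ge2k$.

On these lines, $|\sin(\pi\zeta/\delta)|\ge c\Lambda^{\pi\rho\Lambda}$. By (12), the window is at most $C(C\Lambda)^{2\rho\Lambda}e^{-\Lambda|\operatorname{Re}(y-\zeta)|}$. Since $\pi-2>1$,

$$
|\Delta(y)|\le D\Lambda^{-\rho\Lambda}(1+e^{k\operatorname{Re}y}).
$$

Cauchy's estimate now gives $|\Delta(y)|+|\Delta'(y)|\le De^{-2a}(1+e^{ky})$ for real $y$. By (8) and (13),

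$$
(\mathcal G_u-\mathcal Q_u)g(z)=\tfrac12e^{-2z}\!\int\Delta\,\nu+\beta m_0e^{-z}\mathbf E\Delta'(\Xi)-\gamma\Delta'(0).
$$

The claim follows from $\int(1+e^{ky})\nu\le Ca^2$ and $\mathbf Ee^{k\Xi}\le2$. ∎

**Lemma 4 (positivity).** *If $\theta$ is a sufficiently small absolute constant, there is $c_*=c_*(K)>0$ such that $r_j(z,u)\ge0$ whenever $j\ne0$, $u\in U$, and $e^{2z}\le c_*a/\log^2a$.*

*Proof.* Dirichlet's integral gives $\int S=\delta(1+o(1))$ as $a\to\infty$. Let $\bar S(y)=\int_{|y|}^\infty S$. Integration by parts against the bounded sine integral gives

$$
|\bar S(y)|\le C\delta e^{-\Lambda|y|}.
$$

Put $y_0=j\delta$. The jump of $\nu$ at zero has size at most $3\theta c_+$, and $|\nu'|\le Cbc_+\chi$ elsewhere. Moreover, $\chi(y)\le\chi(y_0)e^{2b|y-y_0|}$. Writing $|d\nu|$ for the variation measure of the function $\nu$, we obtain

$$
\begin{aligned}
\Big|\int S(y-y_0)[\nu(y)-\nu(y_0)]\,dy\Big|
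&\le\int|\bar S(y-y_0)|\,|d\nu|(y)\\
&\le C\delta c_+\chi(y_0)\Big(\theta+\frac b{\Lambda-2b}\Big)
\le C\theta\,\delta c_+\chi(y_0).
\end{aligned}
$$

These constants are absolute. Fix $\theta$ so that $C\theta\le1/4$. Since $c_-\ge c_+\ge2a^3$,

$$
\int S(y-y_0)\nu(y)\,dy\ge\delta a^3\chi(y_0).
$$

For $y_0>0$, (7) gives

$$
\mathbf Ee^{-\Lambda|\Xi-y_0|}\le\mathbf P(\Xi+\mathsf e/\Lambda>y_0)\le2\chi(y_0).
$$

The case $y_0<0$ is symmetric. The bound on $S'$ therefore yields

$$
r_j(z,u)\ge\frac{\chi(y_0)}{\delta e^{2z}}\Big[\tfrac12\delta^2a^3-C(e^z+e^{2z})\Big].
$$

Finally, $\delta^2a^3\ge ca/\log^2a$. ∎

### 3.4 The initial distribution

The inverse of $\mathcal T$ has a signed kernel. We show that its negative part is negligible.

**Lemma 5.** *For $|z_0|\le\log K$, there is a probability vector $\pi$ on $\delta\mathbb Z\cap[z_0-1,z_0+1]$, independent of the input and of $\phi$, such that*

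$$
\Big|\sum_j\pi_jf(0,j\delta)-v(0,z_0)\Big|\le C\eta^{-1/2}e^{-ca}.
$$

*Proof.* We use the following facts about Bessel functions of integer order $n\ge1$ [18]. First, $J_n(x)>0$ for $0<x\le n$. Second, $|J_n(x)|\le\min(1,(x/2)^n/n!)$ for $x>0$. Third,

$$
\int_0^\infty t^{\mu-1-n/2}J_n(2\sqrt t)\,dt=\frac{\Gamma(\mu)}{\Gamma(n+1-\mu)}\qquad(0<\operatorname{Re}\mu<n/2).
$$

Define

$$
w(y)=\frac{2\,b!}{(a-1)!}\,t^{-(b-a)/2}J_{a+b}(2\sqrt t),\qquad t=ab\,e^{-2y}.
$$

Then $\int w(y)e^{sy}dy=W(s)$ for $0\le\operatorname{Re}s\le\frac12$.

Let $y_*=\log\frac{2\sqrt{ab}}{a+b}\in(-1,0)$. We have $w\ge0$ on $[y_*,\infty)$, and $|w(y)|\le2ae^{a-2ay}$ everywhere. For $y\le y_*$,

$$
|w(y)|\le(a+b)\Big(\prod_{j=a}^b\frac{2j}{a+b}\Big)e^{(b-a)(y-y_*)}.
$$

Pairing $j$ with $a+b-j$ produces the factors $1-\big(\frac{2j-a-b}{a+b}\big)^2$, so the product is at most $e^{-ca}$. Put $y_j=j\delta-z_0$. These bounds give

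$$
\sum_{y_j\notin[y_*,1]}\delta|w(y_j)|(1+e^{y_j/2})\le Ce^{-ca}. \tag{14}
$$

For $\operatorname{Re}s\in\{0,\frac12\}$ and $\omega=\operatorname{Im}s$, we also have

$$
|W(s)|\le C\big(1+\omega^2/4b^2\big)^{-(b-a+1)/2}.
$$

On the first line this follows from (10). On the second, use the recurrence for $\Gamma$ and the beta-integral bound

$$
\left|\frac{\Gamma(a-\frac14+ir)}{\Gamma(a+\frac14+ir)}\right|\le\frac{\Gamma(a-\frac14)}{\Gamma(a+\frac14)}.
$$

Poisson summation now gives

$$
\sum_j\delta w(y_j)e^{sy_j}=W(s)+\sum_{l\ne0}W(s+2\pi il/\delta)\,e^{2\pi ilz_0/\delta}.
$$

Since $\pi/\delta\ge4b$, the last sum is $O(e^{-ca})$ for $|\omega|\le\pi/\delta$, and $O(1)$ for all $\omega$. Taking $s=0$ gives $\sum_j\delta w(y_j)=1+O(e^{-ca})$. Inserting the formula into (11) gives

$$
\sum_j\delta w(y_j)f(0,j\delta)=v(0,z_0)+O(\eta^{-1/2}e^{-ca}).
$$

Keep the weights with $y_j\in[y_*,1]$ and normalize them. The claim follows from (9) and (14). ∎

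### 3.5 The finite chain

*Proof of Theorem 1.* It suffices to treat small $\epsilon$. Choose

$$
\eta=\epsilon^{10},\quad T_0=\epsilon^{-2},\quad k=\lceil10L\rceil,\quad x_-=\epsilon^{14},\quad x_+=16eK^2\sqrt k,\quad a=\lceil C_1L\log^2L\rceil .
$$

Take $C_1=C_1(K)$ large enough that $x_+^2\le c_*a/\log^2a$.

**States.** Call $z\in\delta\mathbb Z$ *live* if $x_-<e^z\le x_+$. Live states jump at the rates (13), which are nonnegative by Lemma 4. Every jump out of the live set is redirected to one extra state, which spikes at rate $1/\eta$. Lemma 5 supplies $\pi_x$, with $z_0=\log x$. This is a Markov neuron, and

$$
M\le2+\delta^{-1}\log(x_+/x_-)\le CL^2\log^3L .
$$

Let $Z$ be the lattice chain stopped at its first exit time $\varsigma$ from the live set, without redirection. Then $\hat\tau=\varsigma+\eta\mathsf e$.

**Exit at the upper end.** Let $H(z)=(e^z/x_+)^k$. By (4)–(7) and Lemma 3, at a live state with $x=e^z$,

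$$
\mathcal Q_uH\le H\Big[\frac{k^2+1}{x^2}+\frac{4Kk}{x}-\frac kK+e^{-a}\Big].
$$

The right side is nonpositive for $x\ge x_+/e$, and at most $Ck^2e^{-k}$ otherwise. Also $H(Z_0)\le e^{-k}$. Dynkin's formula applies because there are finitely many live states and $\sum_jr_j(1+e^{kj\delta})<\infty$. It gives

$$
\mathbf EH(Z_{\varsigma\wedge T_0})\le CL^2\epsilon^8. \tag{15}
$$

**Comparison of spike times.** Let $F\subset[0,T_0]$ be a Borel set, and put $\phi(t)=\mathbf P(t+\eta\mathsf e\in F)$. This function is $1/\eta$-Lipschitz and vanishes for $t\ge T_0$. Take $f$ from Lemma 2.

At live states, Lemma 3 with exponent $\frac12$ gives

$$
|(\partial_t+\mathcal Q_{u(t)})f|\le C\eta^{-1/2}x_+^{1/2}x_-^{-2}e^{-a}.
$$

Since $a/L\to\infty$, this is smaller than any fixed power of $\epsilon$. Dynkin's formula and Lemma 5 yield

$$
\mathbf Ef(\varsigma\wedge T_0,Z_{\varsigma\wedge T_0})=v(0,z_0)+O(\epsilon^2).
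$$

If $\varsigma\ge T_0$, both the stopped value of $f$ and $\phi(\varsigma)$ are zero. Otherwise (9) gives

$$
|f(\varsigma,Z_\varsigma)-\phi(\varsigma)|\le C\eta^{-1/2}\big(x_-^{1/2}+x_+^{1/2}H(Z_\varsigma)\big).
$$

By (15), the resulting error in expectation is $O(\epsilon^2)$. Using Lemma 1(b), we conclude that

$$
\mathbf P(\hat\tau\in F)=\mathbf E\phi(\varsigma)=\mathbf P(\tau+\eta\mathsf e\in F)+O(\epsilon^2)=\mathbf P(\tau\in F)+O(\epsilon^2).
$$

Lemma 1(a) gives $\mathbf P(\tau>T_0)\le C\epsilon^2$. Taking $F=[0,T_0]$ gives the same bound for $\hat\tau$. The loss is therefore at most $C\epsilon^2\le\epsilon$. ∎

## 4 Markov networks approximate LIF networks

### 4.1 General architectures

*Proof of Theorem 2.* First clip the inputs of the LIF network to $U$. This changes its raster with probability at most $P_{\rm out}$. Then condition on the environment and on all refractory periods.

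Call the period from a start or reset to the next spike an *interval*. Give each interval its own independent source of randomness. The $l$-th interval of a neuron can begin by time $T$ only if its first $l-1$ refractory periods sum to at most $T$. The number $J$ of intervals satisfying this condition is finite, and

$$
\mathbf EJ\le N(1+T/\tau^{\rm ref}).
$$

Change these $J$ intervals from the LIF rule to the Markov rule, one at a time. Consider two consecutive networks in this sequence, and condition on the randomness of every interval except the one being changed.

Run an auxiliary network in which that interval never ends. This determines its starting time and the input it would receive, independently of its own randomness. By causality, both networks agree with the auxiliary network until the interval ends. Its two possible durations are therefore first spike times under the same deterministic input. Their laws differ by at most $\epsilon$.

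In both networks, the full raster is the same function of this duration. Each replacement thus costs at most $\epsilon$. Summing over the replacements and averaging proves the theorem. ∎

### 4.2 Homogeneous populations

*Proof of Theorem 3.* Consider the *mean-weight network*, which transmits every spike with weight $p^{QR}s^{QR}/N$. Generate refractory exits with independent Poisson clocks. The number of spikes in a unit time window is then at most $N$ plus a Poisson variable of mean $N/\tau^{\rm ref}$.

By Chernoff's inequality, there is $C_0$ such that all windows $[l,l+1]$ with integer $0\le l\le T$ contain at most $C_0N$ spikes, except with probability $(T+1)e^{-N}$. On this event, the spike times $t_l$ satisfy

$$
\sum_{t_l\le t}e^{-(t-t_l)/\tau^R}\le CN\qquad(t\le T). \tag{16}
$$

Thus the inputs stay in $U$, for a $K$ depending only on the model parameters.

Apply Theorems 1 and 2 with single-neuron loss $\epsilon/[N(1+T/\tau^{\rm ref})]$. In the resulting Markov network, all type-$Q$ neurons share the input $u^Q$. Their counts therefore satisfy (2) exactly. This proves the first bound.

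Appendix A2 shows that the original and mean-weight LIF rasters differ by at most $CT\log(NT)/\sqrt N$. This proves the second bound. ∎

## 5 Comparison with previous methods

### 5.1 Comparison with other Markov neurons

**Proposition 4.** *A Markov neuron with loss at most $\epsilon<1/20$ has $M\ge c\log^2(1/\epsilon)$. If its total exit rates are at most $A_*\ge1$ on $U$, then $\epsilon\ge cA_*^{-6}$.*

Appendix A3 proves this by a classical rank argument and a product estimate of Newman's type [17]. Together with Theorem 1, it shows that the least loss with $M$ states is $\exp(-M^{1/2+o(1)})$.

A nearest-neighbor scheme for (1) on $M$ equal voltage bins has rates $O(M^2)$. Its loss is therefore at least $cM^{-12}$, so it needs polynomially many states in $1/\epsilon$.

Subsequent work on the framework of [1] has different targets. Wang, Tao and Xiao [7] study long-time state distributions and firing rates. Jia and Xiao [8] use affine rates to approximate stationary rate curves, with error $O(M^{-1/2})$ in the Lipschitz case.

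### 5.2 Comparison with population and time-stepping methods

The equations in [5,6] approximate finite-size fluctuations of population activity. Theorem 3 bounds the error in the probability of every event defined by the population spike trains.

Dou, Chen, Lin and Xiao [9] prove algebraic error bounds for Euler–Maruyama simulation under density and rate hypotheses. Their noise enters the synaptic current, a case not covered here.

### 5.3 Comparison with related constructions

Intertwining self-similar processes by ratios of gamma functions is due to Carmona, Petit and Yor [11], and was developed by Patie and Savov [12] and Patie and Sarkar [13]. Identity (5) belongs to this theory. Miclo and Patie [14] intertwine Bessel and Laguerre processes with chains on infinitely many states.

Ingerman, Druskin and Knizhnerman [15] obtain root-exponential boundary accuracy with three-point grids for a fixed, constant-coefficient operator. The contour argument in Lemma 3 is standard in windowed sinc interpolation [16].

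The new step is to combine intertwining with interpolation so that a single finite chain has nonnegative rates and nearly optimal accuracy for all inputs in $U$. This uniformity permits substitution into a recurrent network.

## 6 Discussion

**Effectiveness.** Under the stated assumptions, the counting strategy of [1] retains the law of the spike trains with polylogarithmically many states. The states are hidden variables, and their paths are not asserted to follow the voltage.

**Limitations.** Additive white noise is part of the hypothesis. Without any noise, a constant suprathreshold input gives a deterministic spike time, which no finite chain approximates in total variation. Instantaneous voltage kicks and voltage-dependent white noise are not treated. A fixed refractory period remains a delay in the reduced network.

The constants are large, so the results do not explain the accuracy observed with 20 bins in [1]. The rates are stiff, which Proposition 4 shows to be unavoidable. The general bound in Theorem 3 needs weights of order $1/N$ and is useful only when $T\log(NT)\ll\sqrt N$. Outside this regime, mean-weight approximations can fail [19]. Replacing the counting processes in (2) by their intensities gives an ODE of dsODE type, but we prove no error bound for that further step.

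**Mathematical advantages.** Theorem 2 requires no stability of the network dynamics. When $P_{\rm out}=0$, taking $T=e^{O(N)}$ requires only $N^{2+o(1)}$ states per neuron at fixed accuracy. The reduction can therefore follow exponentially slow switching. Whether the factor $\log^3L$ in Theorem 1 can be removed remains open.

# Appendix

## A1 Proof of Lemma 1

**(a)** Before its spike, $X$ is dominated by the diffusion with drift $K-x/K$. The mean hitting time of zero for this diffusion is

$$
2\int_0^x\!\!\int_0^\infty e^{2Kr-(2yr+r^2)/K}\,dr\,dy\le Cx .
$$

**(b)** Let $0<r\le1/K$, and condition on the first visit of $X$ to $r$. Until $X$ leaves $(0,1)$, its drift is bounded by $2K$. Brownian motion from $r$ leaves this interval in mean time at most $r$, and exits at $1$ with probability $r$.

By Girsanov's theorem and Pinsker's inequality, the remaining time to the spike is within total variation distance $K\sqrt r+r$ of $r^2\mathsf T$. Here $\mathsf T$ is the Brownian passage time from $1$ to $0$. Its density has bounded variation, so

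$$
d_{\rm TV}(\tau,\tau+h)\le C(\sqrt r+h/r^2).
$$

Taking $r=h^{2/5}$ gives $Ch^{1/5}$. This bound is trivial if $h^{2/5}>1/K$. Now average over $h=\eta\mathsf e$.

**(c)** Fix $t$ and $x>0$. For $t'\ge t$, put

$$
G(t')=\int_t^{t'}\gamma,\qquad \Theta(t')=\int_t^{t'}e^{2G},\qquad D(t')=\int_t^{t'}e^G\beta .
$$

In the clock $\Theta$, the process $Y=e^GX-D$ is Brownian motion. In the coordinates $(\Theta,Y)$, the function $v-\phi(t)$ is therefore a bounded smooth solution $\tilde v$ of the backward heat equation on $\{Y>-D\}$. The chain rule gives the equation for $v$ at real $z$.

Since $\gamma\in[1/K,K]$,

$$
|D|\le K^2(e^G-1)\le K^2\sqrt{2K\Theta}.
$$

Choose $\Theta_*=cx^2$ so that $|D|\le x/4$ for $\Theta\le\Theta_*$. The rectangle $[0,\Theta_*]\times[x/2,3x/2]$ then lies in the domain. On it, $t'-t\le cx^2$ and $X\le2x$. By (a), $|\tilde v|\le C\min(1,x/\eta)$ there.

Take a smooth cutoff $\psi$ at scale $x$, supported in $[x/2,3x/2]$ and equal to one on $[2x/3,4x/3]$. With $p_r$ the heat kernel, Duhamel's formula gives, for $y$ near $x$,

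$$
\tilde v(0,y)=\int p_{\Theta_*}(y-y')\,\psi\,\tilde v(\Theta_*,y')\,dy'
+\int_0^{\Theta_*}\!\!\int\big[\psi'\partial_{y'}+\tfrac12\psi''\big]p_r(y-y')\;\tilde v(r,y')\,dy'\,dr .
$$

If $y$ is complex, $|y-x|\le x/8$, and $y'\in\operatorname{supp}\psi'$, then $\operatorname{Re}(y-y')^2\ge cx^2$. The formula thus defines a holomorphic extension to this disc. By scaling, the extension is bounded by $C$ times the supremum of $|\tilde v|$ on the rectangle.

The extensions agree on overlaps, and the discs cover $|\arg y|<1/8$. This proves the bound in (c). The integrated equation extends to the strip by analytic continuation. ∎

## A2 Random transmission

Let $\ell=\log(NT)$, and let $\mathbf P_0$ be the law of the mean-weight LIF network. Stop at the first time $\varsigma$ when a unit window contains more than $C_0N$ spikes or some $X_i^2\ge4K\ell$.

Before this time, the drift of $e^{X_i^2/(2K)}$ is bounded above, and each reset adds a bounded amount. Its stopped expectation is therefore at most $CT$. Markov's inequality and Sect. 4.2 give

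$$
\mathbf P_0(\varsigma\le T)\le C/N+CTe^{-N}. \tag{17}
$$

Adjoin independent transmission coins, revealed at time zero and unused under $\mathbf P_0$. Write $\mathbf E_c$ for averaging over these coins alone. Let $h_i(t)$ be the change that using the coins would make to the drift of $X_i$. Set $h_i=0$ during refractory periods and after $\varsigma$.

Given the network path, $h_i(t)$ is a centered linear function of the coins addressed to neuron $i$. By (16), its squared coefficients sum to at most $q=C\ell/N$. Hoeffding's lemma shows that it is sub-Gaussian with variance proxy $q$. We may assume $Tq\le1/24$, since otherwise the desired estimate is trivial.

Put

$$
Z_i(t)=\exp\Big(\int_0^th_i\,dB_i-\tfrac12\int_0^th_i^2\Big).
$$

The $h_i$ are bounded. By Girsanov's theorem, the density $\prod_iZ_i(T)$ produces the network with random transmission up to $\varsigma\wedge T$. After averaging over the coins, this density becomes $\prod_i\bar Z_i(T)$, where $\bar Z_i=\mathbf E_cZ_i$.

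Since $\mathbf E_ch_i=0$, Jensen's inequality gives $\bar Z_i\ge e^{-Tq/2}$. Cauchy–Schwarz, followed by Jensen's inequality in time, gives

$$
\mathbf E_0Z_i(t)^2\le\Big(\mathbf E_0e^{6\int_0^Th_i^2}\Big)^{1/2}\le(1-12Tq)^{-1/4}\le1+CTq .
$$

Moreover,

$$
d\bar Z_i=\mathbf E_c[(Z_i-1)h_i]\,dB_i,\qquad \big(\mathbf E_c[(Z_i-1)h_i]\big)^2\le q\,\mathbf E_c(Z_i-1)^2 .
$$

Itô's formula now yields $-\mathbf E_0\log\bar Z_i(T)\le CT^2q^2$. The relative entropy of the stopped mean-weight network with respect to the stopped original network is thus at most $CNT^2q^2$. Pinsker's inequality and (17) bound the distance between the rasters by $CT\ell/\sqrt N$. ∎

## A3 Proof of Proposition 4

**Response to a step.** Take $x=1$, $\gamma=1$, and $\Theta(t)=(e^{2t}-1)/2$. For $0\le\alpha\le1/4$, use the admissible input

$$
\beta(t)=e^t\,\mathbf 1\{1-\alpha\le\Theta(t)\le3/2\}.
$$

In the clock $\Theta$, the process $e^tX$ is Brownian motion that acquires unit drift at time $1-\alpha$. Let $P(\alpha,\alpha')$ be its probability of survival to time $1+\alpha'$. Let $P_0(\alpha')$ be the same probability without drift.

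Brownian motion from $\xi$ with drift $\mu$ survives for unit time with probability

$$
F(\xi,\mu)=\Phi(\xi+\mu)-e^{-2\xi\mu}\Phi(\mu-\xi),
$$

where $\Phi$ is the normal distribution function. For $0\le\mu\le1$,

$$
F(\xi,\mu)-F(\xi,0)=2\mu\xi\Phi(-\xi)+O(\mu^2e^{-\xi}).
$$

Let $0\le\alpha,\alpha'\le h\le1/4$. The surviving density at time $1-\alpha$ is

$$
p_{1-\alpha}(y-1)-p_{1-\alpha}(y+1)=2p_1(1)y+O(hy+y^3).
$$

Integrate these expansions with $\mu=\sqrt{\alpha+\alpha'}$ and $\xi=y/\mu$. For an absolute constant $c_0>0$, we obtain

$$
P(\alpha,\alpha')=P_0(\alpha')+c_0(\alpha+\alpha')^{3/2}+O(h^2). \tag{18}
$$

**Number of states.** Let $\hat P$ be the corresponding probability for the Markov neuron. By the Markov property at clock time $1$, it is an inner product of two vectors in $\mathbb R^M$, one depending on $\alpha$ and the other on $\alpha'$.

Set $n=\lceil\sqrt{M+2}\rceil$. For $1\le i\le n^2$, put $y_i=e^{i/n}$ and $\alpha_i=he^{-n}(y_i-\frac12)$. There is a unit vector $\xi\in\mathbb R^{n^2}$ with

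$$
\sum_i\xi_i=0,\qquad \sum_i\xi_i\hat P(\alpha_i,\cdot)=0.
$$

Use the identity $r^{3/2}=\frac3{4\sqrt\pi}\int_0^\infty(e^{-\lambda r}-1+\lambda r)\lambda^{-5/2}d\lambda$ and the bound $e^\lambda\lambda^{-5/2}\ge c$. They give

$$
\sum_{i,j}\xi_i\xi_j(y_i+y_j-1)^{3/2}\ge c\int_0^\infty\Big(\sum_i\xi_ie^{-\lambda y_i}\Big)^2d\lambda=c\,\xi^{\mathsf T}\mathbf C\xi ,
$$

where $\mathbf C_{ij}=1/(y_i+y_j)$. Cauchy's determinant formula gives

$$
(\mathbf C^{-1})_{ii}=2y_i\prod_{j\ne i}\Big(\frac{y_i+y_j}{y_i-y_j}\Big)^2\le2e^n\prod_{m\ge1}\coth^4\frac m{2n}\le e^{Cn},
$$

because $\log\coth$ is decreasing and integrable on $(0,\infty)$. Hence $\xi^{\mathsf T}\mathbf C\xi\ge1/\operatorname{tr}\mathbf C^{-1}\ge e^{-Cn}$. By (18),

$$
0=\sum_{i,j}\xi_i\xi_j\hat P(\alpha_i,\alpha_j)\ge h^{3/2}e^{-Cn}-n^2(Ch^2+\epsilon).
$$

Taking $h=e^{-C'n}$ with $C'$ large gives $\epsilon\ge e^{-C''n}$. This proves the first assertion.

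**Size of the rates.** By (18), for small $h$,

$$
P(0,2h)-2P(0,h)+P(0,0)\ge ch^{3/2}.
$$

The input is smooth on this time interval, and the rates are affine. The same second difference of $\hat P$ is therefore $O(A_*^2h^2)$. Thus $ch^{3/2}\le CA_*^2h^2+4\epsilon$. Taking $h=c'A_*^{-4}$ with $c'$ small proves the second assertion. ∎
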